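# Exact 2-Clustering in Fixed Dimension $d$ in $\tilde O(n^{d+1})$ Time under $\ell_p$ Norms with Integer $p\ge 2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of splitting $n$ points of $\mathbb{R}^d$ into two clusters so as to minimize the sum of the $p$-th powers of their $\ell_p$ distances from the centroids. For $p=2$ optimal clusters are separated by a hyperplane, which leaves $O(n^d)$ candidates. For $p>2$ and $d\ge2$ the separating surfaces are curved and can induce $\Omega(n^{2d})$ bipartitions. We show that almost half of this exponent can be saved: for every fixed $d$ and fixed integer $p\ge2$, an optimal solution can be computed in $O(n^{d+1}\log^{d+2}n)$ worst-case time on the real RAM. The cluster sizes are either free or subject to a linear price; prescribed sizes are not covered. For every fixed real $p\ge2$ we also prove that there are $O(n^{d+1})$ optimal solutions. Both results rest on a chain property: once the difference between the two centers is fixed, the nearly optimal solutions are nearly totally ordered. Under the Manhattan norm, for coordinates in $\{0,\dots,\Delta\}$, fixing this difference gives an algorithm working in $O((2\Delta+1)^d(dn)^3)$ time.

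**Keywords:** exact clustering, $\ell_p$ norm, separation results, submodularity, minimum cut

## 1. Introduction

Clustering under the $\ell_p$ norm asks for a partition of a set $X\subset\mathbb{R}^d$ of $n$ points that minimizes the sum of the quantities $\|x-C\|_p^p$, where $C$ is the centroid of the cluster of $x$. The values $p=1$ and $p=2$ give clustering around medians and around means, and larger values put more weight on distant points. We consider the case of two clusters, which is the basic step of divisive hierarchical methods.

The difficulty of this case depends on the dimension. Already for $p=2$ it is NP-hard when $d$ is part of the input [1], and W[1]-hard with parameter $d$ [2]. For fixed $d$ and integer $p$ it is solvable in polynomial time, so the question is how the exponent grows with $d$.

The standard exact algorithms start from a separation result and examine the bipartitions it allows. For $p=2$ the separating surface is a hyperplane, and there are $O(n^d)$ such bipartitions [6, 8]. Bertoni, Goldwurm, Lin and Saccà [4] proved a separation result for every $p>1$, valid also under size constraints. Lin, Bertoni and Goldwurm [10], whose paper is our starting point, obtained fast planar algorithms in this way for $p=2$ and $p=1$. They attribute the gap between their two running times to the different shapes of the separating curves.

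This raises the question of whether a more complicated separating surface really forces a larger exponent. For $p>2$ the surface depends on all $2d$ coordinates of the two centroids. Enumeration of sign conditions [3] solves the problem in $O(n^{2d+1})$ time, and we show in Section 3 that any enumeration of the separable bipartitions needs $\Omega(n^{2d})$ steps. To our knowledge, no exponent below $2d$ was known for any $p\ge3$ and $d\ge2$.

Our main result is an exact deterministic algorithm working in
$$O(n^{d+1}\log^{d+2}n)$$
time on the real RAM, for every fixed $d$ and fixed integer $p\geq 2$ (Theorems 3 and 4). It makes no assumption on the position or the spread of the points. Thus, up to logarithms, the curvature of the surface costs at most one factor $n$ over the Euclidean enumeration, whatever the dimension. In the plane the exponent drops from 4 to 3.

The algorithm also accepts a linear price on the size of one cluster, which is the Lagrangian form of a size constraint. It does not solve the problem with an arbitrary prescribed size.

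We obtain two further results. For every real $p\ge2$ the number of optimal solutions is $O(n^{d+1})$ (Theorem 2). For $p=1$ and coordinates in $\{0,\dots,\Delta\}$, the problem reduces to $(2\Delta+1)^d$ minimum cuts (Theorem 5). This gives $O(n^{d+3})$ time when $d$ is fixed and $\Delta=O(n)$.

The idea is to guess only the difference between the two centers, which we call the *offset*. For a fixed offset the cost is submodular in the bipartition and the remaining center. We combine this fact with the observation that a nearly optimal solution cannot be improved much by moving one center alone. The outcome is that the nearly optimal centers lie close to a monotone curve (Theorem 1). Hence only $d+1$ parameters need to be searched, each over $O(n)$ values.

Several ingredients have precedents. Submodularity of convex functions of differences, and its link with minimum cuts, are classical [7, 9, 11, 14]. Fixing the difference of two scalar means was used in image segmentation by Strandmark, Kahl and Overgaard [12]. Our Lemma 3 is related to the empty margin around the bisector in the analysis of Hartigan's method for $p=2$ [13]. Our data structure adapts the bipartition trees of [10].

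## 2. Problem definition

Let $X\subset\mathbb{R}^d$ be a set of $n\ge2$ points, and write $x_j$ for the $j$-th coordinate of $x$. The *weight* of a non-empty $S\subseteq X$ is
$$W(S)=\min_{c\in\mathbb{R}^d}\sum_{x\in S}\|x-c\|_p^p .$$
A minimizer is a *centroid* $C_S$, and it is unique for $p>1$. We set $W(\emptyset)=0$.

> **2-Clustering problem under $\ell_p$ norm**
> Given $X$ and a price $\gamma\ge0$, find $B\subseteq X$ that minimizes $W(X\setminus B)+W(B)+\gamma|B|$.

We denote the minimum by $\mathrm{OPT}$. For $\gamma=0$ both clusters of an optimal solution are non-empty, and we have the usual problem. For any $\gamma$, an optimal $B$ also solves the size constrained problem of [10] for the size $|B|$.

An optimal solution is *proper* if $1\le|B|\le n/2$. Every optimal solution is empty, proper, or the complement of a proper one. We repeatedly use the following fact: *any bipartition, served from any two centers, costs at least* $\mathrm{OPT}$, price included.

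Put $\psi(t)=|t|^p$, and let $\|\cdot\|$ without index be the maximum norm. The constants hidden in $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p$ and $d$. Unless otherwise stated, $p\geq2$ is real.

We need two elementary estimates. For $t\in\mathbb{R}$ and $h,v\ge0$,
$$\psi(t+h)-\psi(t)-\psi(t+h-v)+\psi(t-v)\;\asymp\; vh\,(|t|+v+h)^{p-2}. \tag{1}$$
Indeed, the left side is the integral of $\psi''(t+a-b)$ over $(a,b)\in[0,h]\times[0,v]$. Let $L=|t|+v+h$ and $m=\max\{v,h\}$. We always have $|t+a-b|\le L$. If $|t|\ge 2m$, then $|t+a-b|\ge L/4$ on the whole rectangle. Otherwise $|t+a-b|\ge m/4\ge L/16$ on at least half of it. This proves (1). Note that for $v=h$ the left side is the second difference of $\psi$ at $t$.

Moreover, since $(t-h)^p\le(t-h)t^{p-1}$ for $t\ge h\ge0$,
$$\psi(t)-\psi(t-h)\ge h\,t^{p-1}\qquad (t\ge h\ge0). \tag{2}$$

## 3. The number of separable bipartitions

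For $\gamma=0$, optimal clusters are separated by the *bisector* $\|x-c\|_p^p=\|x-e\|_p^p$ of their centroids $c$ and $e$. The next proposition shows the limit of what can be gained from this property alone. It is not used in later proofs.

**Proposition 1.** *For $d\ge2$ and $p>2$, there are sets of $n$ points on which bisectors induce $\Omega(n^{2d})$ distinct bipartitions.*

*Proof.* Let $a_1,\dots,a_d$ be distinct positive numbers and take $(c,e)=(-a,a)$. The bisector $\Sigma$ has equation $\sum_j g_j(x_j)=0$, where $g_j(t)=\psi(t+a_j)-\psi(t-a_j)$ is an odd bijection of $\mathbb{R}$ with positive derivative. We claim that the gradients of $\|x-c\|_p^p-\|x-e\|_p^p$ with respect to $(c,e)$, for $x\in\Sigma$, span $\mathbb{R}^{2d}$.

Put $\chi_j(t)=\psi'(t+a_j)+\psi'(t-a_j)$. A vector orthogonal to all these gradients gives a relation
$$\sum_j\alpha_j\chi_j(x_j)+\sum_j\beta_jg_j'(x_j)=0\qquad(x\in\Sigma).$$
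The first sum is odd, the second is even, and $\Sigma=-\Sigma$. Hence each sum vanishes on $\Sigma$. Fix $i\ne j$, and for $y>0$ consider the point of $\Sigma$ with $g_i(x_i)=y$, $g_j(x_j)=-y$ and all other coordinates zero.

By homogeneity, for $t>0$ we have $a_j\chi_j(t)=g_j(t)H(g_j(t)/a_j^p)$, where $H$ does not depend on $j$ and has limits $p-1$ at $0$ and $1$ at infinity. The first sum gives
$$(\alpha_i/a_i)H(y/a_i^p)=(\alpha_j/a_j)H(y/a_j^p).$$
Letting $y\to\infty$ yields $\alpha_i/a_i=\alpha_j/a_j$. If this value were non-zero, $H$ would be invariant under a non-trivial dilation and its two limits would agree. Thus $\alpha_i=\alpha_j=0$.

Subtract from the second sum its value at the origin. Its leading terms for $y\to\infty$ and $y\to0$ give, respectively,
$$\beta_ia_i^{1/(p-1)}+\beta_ja_j^{1/(p-1)}=0,\qquad \beta_ia_i^{-p-1}+\beta_ja_j^{-p-1}=0 .$$
Thus $\beta_i=\beta_j=0$, and the claim follows.

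Choose $2d$ points of $\Sigma$ with independent gradients, and draw through each a line parallel to the first axis. By the implicit and inverse function theorems, the $2d$ positions at which a nearby bisector crosses these lines can be prescribed independently within short segments. It suffices to put $\lfloor n/2d\rfloor$ points on each segment. □

## 4. The problem with a fixed offset

In this section we fix an offset $w\in\mathbb{R}^d$. The cluster $X\setminus B$ is served from a center $c$, and $B$ from $c+w$. After reflecting some axes we may assume that all $w_j\ge0$.

The *residual* $r_{xj}(B,c)$ equals $x_j-c_j-w_j$ if $x\in B$, and $x_j-c_j$ otherwise. The cost of the pair $(B,c)$ is
$$f(B,c)=\gamma|B|+\sum_j f_j(B,c_j),\qquad f_j(B,c_j)=\sum_{x\in X}\psi(r_{xj}(B,c)).$$
By convexity, $\varphi_j(t)=\psi(t)-\psi(t-w_j)$ is non-decreasing. Hence the saving obtained by putting $x$ into $B$,
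$$s_x(c)=\sum_j\varphi_j(x_j-c_j)-\gamma,$$
is non-increasing in every coordinate of $c$, and
$$f(B,c)=f(\emptyset,c)-\sum_{x\in B}s_x(c). \tag{3}$$
For a given $c$ the cost is minimized by $B(c)=\{x: s_x(c)>0\}$. We set $F(c)=f(B(c),c)$.

**Lemma 1 (Uncrossing Lemma).** *Let $p\ge1$, and let $c^-$ and $c^+$ be the coordinatewise minimum and maximum of $c$ and $c'$. Then*
$$\begin{aligned}&f(B,c)+f(B',c')-f(B\cup B',c^-)-f(B\cap B',c^+)\\ &\qquad=\sum_{x\in B\setminus B'}\big(s_x(c^-)-s_x(c)\big)+\sum_{x\in B'\setminus B}\big(s_x(c^-)-s_x(c')\big)\;\ge\;0 .\end{aligned} \tag{4}$$

*Proof.* Any sum $g$ of functions of single coordinates satisfies $g(c)+g(c')=g(c^-)+g(c^+)$. So, when (3) is substituted, $f(\emptyset,\cdot)$ and the points of $B\cap B'$ cancel. The remaining terms are those displayed, and they are non-negative by monotonicity of $s_x$. □

We say that $(B,c)$ is *$\tau$-good* if $f(B,c)\le\mathrm{OPT}+\tau$. The effect of a displacement $h\geq 0$ along axis $j$ is measured by the *energy*
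$$E_j(B,c;h)=h^2\sum_{x\in X}\big(|r_{xj}(B,c)|+h\big)^{p-2}.$$
By (1), it is comparable to the second difference of $f_j(B,\cdot)$ at $c_j$ with step $h$. It is at least $nh^p$, and it changes by at most a constant factor if $c_j$ is moved by at most $h$. For $K\ge1$,
$$K^2E_j(B,c;h)\le E_j(B,c;Kh)\le K^pE_j(B,c;h). \tag{5}$$

**Lemma 2.** *Let $(B,c)$ be $\tau$-good. Keep the bipartition, and move one or both centers by at most $h_j$ along each axis $j$. Then the cost increases by $O\big(\tau+\sum_jE_j(B,c;h_j)\big)$.*

*Proof.* By (1), the increases caused by the move and by the opposite move add up to $O(\sum_jE_j(B,c;h_j))$. The opposite move cannot lower the cost by more than $\tau$. □

The next lemma bounds the set of points on which two good bipartitions can disagree.

**Lemma 3 (Switching Lemma).** *Let $(B,c)$ and $(B',c)$ be $\tau$-good. For every $j$ and $h>0$,*
$$E_j(B',c;h)\lesssim\tau+E_j(B,c;h), \tag{6}$$
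$$\sum_{x\in B\triangle B'}h\,\big(|x_j-c_j|+w_j+h\big)^{p-1}\lesssim\tau+E_j(B,c;h). \tag{7}$$

*Proof.* Write $E=E_j(B,c;h)$, $r_x=r_{xj}(B,c)$ and $r'_x=r_{xj}(B',c)$. For $S\subseteq B\triangle B'$ we have
$$f(B\triangle S,c)+f(B'\triangle S,c)=f(B,c)+f(B',c),$$
so $(B\triangle S,c)$ is $2\tau$-good.

Take $S=\{x\in B'\setminus B: r'_x\ge h\}$. Starting from $(B\cup S,c)$, move the center $c+w$ alone by $h$ in the positive direction of axis $j$. The cost of the points of $B$ grows by $O(\tau+E)$, by Lemma 2 applied to $(B,c)$. By (2), the cost of each $x\in S$ drops by at least $h(r'_x)^{p-1}$. The total remains at least $\mathrm{OPT}$, and therefore
$$\sum_{x\in S}h|r'_x|^{p-1}\lesssim\tau+E .$$

The points of $B'\setminus B$ with $r'_x\le-h$ are treated by the opposite move. The points of $B\setminus B'$ with $r'_x\ge h$ or $r'_x\le -h$ are treated in the same way by moving the center $c$. The points with $|r'_x|<h$ contribute at most $nh^p\le E$. Thus
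$$\sum_{x\in B\triangle B'}h\,(|r'_x|+h)^{p-1}\lesssim\tau+E. \tag{8}$$

Now $E_j(B',c;h)$ is at most $E$ plus the left side of (8), which gives (6). Exchanging $B$ with $B'$ in (8) and then using (6), we see that (8) also holds with $r_x$ in place of $r'_x$. For $x\in B\triangle B'$ the two residuals are $x_j-c_j$ and $x_j-c_j-w_j$. Hence $|x_j-c_j|+w_j\le2(|r_x|+|r'_x|)$, and (7) follows. □

We can now show that a good center cannot be far above another one along one axis and far below it along a second axis.

**Theorem 1 (Chain Property).** *Let $\tau>0$, let $(B,c)$ and $(B',c')$ be $\tau$-good for the same offset, and put $h_j=|c_j-c'_j|$. Define*
$$\alpha=\max_{j:\,c_j>c'_j}E_j(B,c;h_j),\qquad \beta=\max_{j:\,c_j<c'_j}E_j(B,c;h_j),$$
*where an empty maximum is zero. Then $\min\{\alpha,\beta\}\lesssim\tau$.*

*Proof.* Let $P=B\setminus B'$ and $N=B'\setminus B$. By Lemma 1, the pairs $(B\cup B',c^-)$ and $(B\cap B',c^+)$ are $2\tau$-good, and the right side of (4) is at most $2\tau$. Suppose that $\alpha,\beta\ge K\tau$ for a sufficiently large constant $K$.

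Let $j$ attain $\alpha$. Put $h=h_j$, $L_x=|x_j-c_j|+w_j+h$ and
$$g_x=\varphi_j(x_j-c'_j)-\varphi_j(x_j-c_j).$$
By (1), $g_x\asymp h\,w_jL_x^{p-2}$. We derive three estimates.

First, $g_x$ is one of the non-negative terms of $s_x(c^-)-s_x(c)$. Since $L_x\ge w_j$, equation (4) gives
$$|P|\,h\,w_j^{p-1}\lesssim\sum_{x\in P}g_x\le2\tau. \tag{9}$$

Second, let $m=(c_j+c'_j)/2$. By (1), there is a constant $\kappa>0$ such that
$$f_j(B,c_j)+f_j(B,c'_j)-2f_j(B,m)\ge\kappa\alpha .$$
As $(B,c)$ is $\tau$-good, $f_j(B,m)\ge f_j(B,c_j)-\tau$. Hence
$$f_j(B,c'_j)-f_j(B,c_j)\ge\kappa\alpha-2\tau .$$
As $(B\cup B',c^-)$ is $2\tau$-good and $c^-_j=c'_j$,
$$f_j(B\cup B',c'_j)-f_j(B\cup B',c_j)\le2\tau .$$
The difference of the last two left sides is $\sum_{x\in N}g_x$. For $K\ge8/\kappa$ we obtain
$$\sum_{x\in N}h\,w_jL_x^{p-2}\gtrsim\alpha. \tag{10}$$

Third, $(B,c^-)$ is $O(\alpha)$-good by Lemma 2 and the definition of $\alpha$. Apply (7) to $(B,c^-)$ and $(B\cup B',c^-)$. Replacing $c_j$ by $c^-_j=c_j-h$ changes $L_x$ and the energy only by constant factors, so
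$$\sum_{x\in N}hL_x^{p-1}\lesssim\alpha. \tag{11}$$

By Hölder's inequality, the left side of (10) is at most
$$\big(|N|\,h\,w_j^{p-1}\big)^{1/(p-1)}\Big(\sum_{x\in N}hL_x^{p-1}\Big)^{(p-2)/(p-1)} .$$
Thus (10) and (11) give $|N|\,h\,w_j^{p-1}\gtrsim\alpha$. In particular $N\neq\emptyset$, and comparison with (9) yields
$$|P|\lesssim|N|/K .$$

Now repeat the argument with an axis $j$ attaining $\beta$, with $g_x=\varphi_j(x_j-c_j)-\varphi_j(x_j-c'_j)$, and with $(B\cap B',c^+)$ in place of $(B\cup B',c^-)$. The second sum in (4) gives (9) for $N$. Since $B\setminus(B\cap B')=P$, estimates (10) and (11) hold for $P$ and $\beta$. We get $|N|\lesssim|P|/K$. For large $K$ the two conclusions contradict each other. □

## 5. Locating the offset

We now construct $O(n^d)$ offsets such that every proper optimal solution is served accurately enough by one of them.

### 5.1. Normalizing the input

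For $\mu\in\mathbb{R}^d$, let $t_k(\mu)$ be the $k$-th largest of the numbers $\|x-\mu\|$, $x\in X$. Define
$$\lambda(\mu)=\max_{1\le k\le n}(k/n)^{1/p}\,t_k(\mu).$$
Clearly $\lambda(0)\le\lambda(\mu)+\|\mu\|$. Since $t_k(\mu)\le\lambda(\mu)(n/k)^{1/p}$, summation over $k\le|S|$ gives, for non-empty $S\subseteq X$ and $0\le q\le p-1$,
$$\sum_{x\in S}\|x-\mu\|^q\le p\,\lambda(\mu)^q\,|S|\,(n/|S|)^{q/p}. \tag{12}$$

From now on we assume that the arithmetic mean of $X$ is $0$ and that $1/2\le\lambda(0)\le1$. This is achieved by translating and scaling, with $\gamma$ rescaled accordingly. For integer $p$ it takes $O(n\log n)$ time: subtract the mean, divide by $t_1(0)$, compute $\lambda(0)^p$ by sorting, and double the scale $O(\log n)$ times.

**Lemma 4.** *Let $B$ be a proper optimal solution and $A=X\setminus B$. Then $\|C_A\|\lesssim1$ and*
$$1\lesssim\|C_B-C_A\|\lesssim(n/|B|)^{1/p}.$$

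*Proof.* Let $t$ be the $j$-th coordinate of the centroid of a non-empty set $S$, say $t\ge0$. Stationarity gives
$$\sum_{x\in S:\,x_j<t}(t-x_j)^{p-1}=\sum_{x\in S:\,x_j>t}(x_j-t)^{p-1}\le\sum_{x\in S}|x_j|^{p-1}.$$
Using $t\le|t-x_j|+|x_j|$ we get $|S|t^{p-1}\lesssim\sum_{x\in S}|x_j|^{p-1}$. By (12), $\|C_S\|\lesssim(n/|S|)^{1/p}$. This proves the upper bounds, and also $\|\mu\|\lesssim1$ for $\mu=C_X$.

For the lower bound define the gain $G(S)=W(X)-W(S)-W(X\setminus S)$. Since $B$ is optimal and $\gamma\ge0$, we have $G(S)\le G(B)$ whenever $|S|\le|B|$.

Let $S$ consist of at most $|B|$ points, all at distance at least $t$ from $\mu$. Divide $S$ into $2d$ classes according to the axis and the sign at which $\|x-\mu\|$ is attained. Serve one class from $\mu$ shifted by $t$ in its direction, and all other points of $X$ from $\mu$. By (2), the best class gives
$$G(B)\ge\frac{t}{2d}\sum_{x\in S}\|x-\mu\|^{p-1}. \tag{13}$$

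The mean of $X$ is $0$, so (12) with $q=1$ gives $\|\mu\|\le p\lambda(\mu)$. Hence $\lambda(\mu)\ge\lambda(0)/(p+1)\gtrsim1$. Thus there are $k$ points at distance at least $t$ from $\mu$, for some $k$ and $t$ with $kt^p\gtrsim n$. In particular $t\gtrsim1$. Applying (13) to $\min\{k,|B|\}$ of these points gives $G(B)\gtrsim|B|$.

Next apply (13) with $t=1$ to the points of $B$ at distance at least $1$ from $\mu$. Together with $G(B)\gtrsim|B|$ and $\|\mu\|\lesssim1$, this gives
$$\sum_{x\in B}(\|x\|+1)^{p-1}\lesssim G(B).$$
We may assume $\|C_B-C_A\|\le1$. Serving all of $X$ from $C_A$ and using the mean value theorem, we find
$$G(B)\le\sum_{x\in B}\big(\|x-C_A\|_p^p-\|x-C_B\|_p^p\big)\lesssim\|C_B-C_A\|\,G(B).$$
Since $G(B)>0$, the lower bound follows. □

### 5.2. A grid of offsets

By Lemma 4 we can fix a power of two $M\ge1$, depending only on $p$ and $d$, such that $\|C_A\|\le M$ and $\|C_B-C_A\|\le M(n/|B|)^{1/p}$ for every proper optimal solution.

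Let $\varepsilon>0$ be a small constant, to be chosen later. The constants in Lemma 5 and in the proof of Theorem 3 do not depend on $\varepsilon$. For each power of two $R$ with $1\le R\le M\sqrt n$, set
$$\delta_R=\frac{\varepsilon R^2}{n},\qquad \tau_R=\frac{\varepsilon^2R^2}{n},\qquad \mathcal G_R=\{w\in\delta_R\mathbb{Z}^d:\|w\|\le3R\}.$$
We take $\varepsilon\le M^{-2}$, so that $\delta_R,\tau_R\le1$. The grid $\mathcal G_R$ has $O((n/(\varepsilon R))^d)$ elements. Once $\varepsilon$ is fixed, there are thus $O(n^d)$ pairs $(R,w)$ with $w\in\mathcal G_R$.

Let $B^*$ be a proper optimal solution, and let $c^*$ be the centroid of its complement. Let $R$ be the largest power of two not exceeding $\max\{1,\|C_{B^*}-c^*\|\}$, and let $w$ be a point of $\mathcal G_R$ nearest to $C_{B^*}-c^*$. We call $(R,w)$ the *label* of $B^*$. By Lemma 4, $\|w\|\asymp R$ when $\varepsilon$ is small enough.

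**Lemma 5.** *Let $B^*$ have label $(R,w)$. For the offset $w$ the following hold.*

1. *The pair $(B^*,c^*)$ is $O(\tau_R)$-good.*
2. *If $\|c\|\le M$, then $\sum_{x\in X}(|r_{xj}(B^*,c)|+1)^{p-2}\lesssim n$ for every $j$.*
3. *Let $\|c\|\le M$, $0<\tau\le n$ and $K\ge1$. If $(B^*,c)$ and $(B,c)$ are $K\tau$-good, then $|B\triangle B^*|\lesssim K\sqrt{n\tau}/R$.*

*Proof.* Let $T=(n/|B^*|)^{1/p}$, so that $R\lesssim T$. By (12),
$$\sum_{x\in B^*}(\|x\|+R)^{p-2}\lesssim|B^*|\,T^{p-2}=n/T^2\lesssim n/R^2. \tag{14}$$

The center $c^*+w$ is within distance $\delta_R$ of the minimizer $C_{B^*}$, whose norm is $O(R)$. The excess cost is at most the corresponding second difference at $C_{B^*}$. By (1) and (14) this is $O(\delta_R^2n/R^2)=O(\tau_R)$, which proves the first claim.

The second claim follows from (14) for the points of $B^*$, and from (12) with $S=X$ for the other points.

For the third, take $j$ with $w_j=\|w\|$, and let $h=\sqrt{\tau/n}\le1$. The second claim gives $E_j(B^*,c;h)\lesssim\tau$. By (7), $|B\triangle B^*|\,h\,w_j^{p-1}\lesssim K\tau$. It remains to note that $w_j^{p-1}\gtrsim R^{p-1}\geq R$. □

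**Theorem 2.** *For fixed $d$ and fixed real $p\ge2$, every instance of the 2-Clustering problem has $O(n^{d+1})$ optimal solutions.*

*Proof.* It suffices to show that two proper optimal solutions $B,B'$ with the same label are nested, since each of the $O(n^d)$ labels then occurs at most $n$ times. Let $c,c'$ be the centroids of their complements. Both $(B,c)$ and $(B',c')$ are $O(\tau_R)$-good, so Theorem 1 gives $\alpha\lesssim\tau_R$ or $\beta\lesssim\tau_R$.

In the first case $(B,c^-)$ is $O(\tau_R)$-good by Lemma 2, and so is $(B\cup B',c^-)$ by Lemma 1. By Lemma 5,
$$|B'\setminus B|\lesssim\sqrt{n\tau_R}/R=\varepsilon,$$
with a constant independent of $\varepsilon$. For small $\varepsilon$ this forces $B'\subseteq B$. In the second case the same argument at $c^+$ gives $B\subseteq B'$. □

## 6. Solving the problem under $\ell_p$ norm

In this section $p\ge2$ is an integer. For each offset we search for the center by repeatedly subdividing the cube $[-M,M]^d$. The Chain Property ensures that few boxes have to be kept.

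### 6.1. The search

The cost may be much flatter along some axes than along others, so the proportions of the boxes must also be guessed. Let
$$\mathcal D=\{n2^{-i}: i\in\mathbb{Z},\ 0\le i\le(p-2)\log_2(n/\varepsilon)\}.$$
For $D\in\mathcal D^d$ and $0<\tau\le n$, let $\rho_j(\tau)$ be the largest number $\rho=2^i$, $i\in\mathbb{Z}$, such that $D_j\rho^2+n\rho^p\le\tau$. Then
$$D_j\rho_j(\tau)^2+n\rho_j(\tau)^p\asymp\tau,\qquad \sqrt{\tau/n}\lesssim\rho_j(\tau)\le1, \tag{15}$$
and $\rho_j(\tau/4)$ equals $\rho_j(\tau)$ or $\rho_j(\tau)/2$.

For a closed box $Q$, let $c_Q$ be its center, and let $c_Q^-$ and $c_Q^+$ be its lowest and highest corners. Its *undecided points* are
$$U(Q)=B(c_Q^-)\setminus B(c_Q^+).$$
By monotonicity of $s_x$, the sets $B(c)$ for $c\in Q$ all agree outside $U(Q)$.

At level $\tau$ a box is kept if it passes three tests, where $F_{\min}$ is the least value of $F$ at the centers of the current boxes:

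- **(T1)** $|U(Q)|\le K_1\sqrt{n\tau}$;
- **(T2)** $E_j(B(c_Q),c_Q;\rho_j(\tau))\ge\tau/K_1$ for every $j$;
- **(T3)** $F(c_Q)\le F_{\min}+K_1\tau$.

The constants $K_1$, $K_2$ and $\varepsilon$ used by the algorithm depend only on $p$ and $d$.

**Algorithm 1** Solving 2-Clustering under $\ell_p$ norm

```
Input: a set X of n points in R^d and a price γ ≥ 0
Output: an optimal solution
 1: normalize X and γ;  best := ∅
 2: for each R, each w in G_R and each D in 𝒟^d do
 3:    reflect the axes so that w ≥ 0
 4:    𝒬 := { [-M,M]^d };  τ := 4n
 5:    repeat
 6:       τ := τ/4
 7:       cut every box of 𝒬 into boxes of sides ρ_1(τ),...,ρ_d(τ)
 8:       F_min := min { F(c_Q) : Q in 𝒬 }
 9:       delete from 𝒬 the boxes that fail (T1), (T2) or (T3)
10:       if |𝒬| > K_2·sqrt(n/τ) then 𝒬 := ∅
11:    until τ ≤ τ_R or 𝒬 = ∅
12:    for each Q in 𝒬 do
13:       if B(c_Q) is a better solution than best then best := B(c_Q)
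14: return best
```

At line 13 the exact values $W(X\setminus B)+W(B)+\gamma|B|$ are compared.

**Theorem 3.** *For suitable $K_1$, $K_2$ and $\varepsilon$, Algorithm 1 examines every proper optimal solution at line 13. Hence it returns an optimal solution.*

*Proof.* Let $B^*$ be a proper optimal solution with label $(R,w)$. Put $D_j^*=\sum_x|r_{xj}(B^*,c^*)|^{p-2}$, with $0^0=1$. By Lemma 5, $D_j^*\lesssim n$. Let $D_j$ be the smallest element of $\mathcal D$ that is at least $\min\{D_j^*,n\}$. Then
$$D_j^*\lesssim D_j\lesssim D_j^*+n(\varepsilon/n)^{p-2}.$$

Consider the iteration with this triple $(R,w,D)$. Every level satisfies $\tau>\tau_R/4$, so $\rho_j=\rho_j(\tau)\gtrsim\varepsilon/n$ by (15). Therefore
$$E_j(B^*,c^*;\rho_j)\asymp D_j^*\rho_j^2+n\rho_j^p\asymp D_j\rho_j^2+n\rho_j^p\asymp\tau. \tag{16}$$
We show by induction on the level that a box $Q^*$ containing $c^*$ is always kept.

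*The box $Q^*$ passes the tests.* Let $c\in Q^*$. By Lemmas 2 and 5 and by (16), the pair $(B^*,c)$ is $O(\tau)$-good. Hence so is $(B(c),c)$. Since $F_{\min}\ge\mathrm{OPT}$, test (T3) holds for large $K_1$. Lemma 5 also gives
$$|B(c)\triangle B^*|\lesssim\sqrt{n\tau}/R\qquad(c\in Q^*). \tag{17}$$
Applied to the two corners, this yields (T1).

For (T2), use (6) at $c=c_{Q^*}$ with step $K\rho_j$. By (5) and (16),
$$K^2\tau\lesssim E_j(B^*,c;K\rho_j)\lesssim\tau+K^pE_j(B(c),c;\rho_j),$$
with constants independent of $K\geq 1$. A large constant $K$ gives $E_j(B(c),c;\rho_j)\gtrsim\tau$. We fix $K_1$ so that all three tests hold.

*Line 10 does not empty $\mathcal Q$.* As $F_{\min}\le F(c_{Q^*})$, test (T3) ensures that $(B(c),c)$ is $O(\tau)$-good for the center $c$ of every remaining box. Let $c,c'$ be two such centers, and consider the integers $u_j=(c_j-c'_j)/\rho_j$. By (T2) and (5),
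$$E_j(B(c),c;|c_j-c'_j|)\ge u_j^2\,\tau/K_1 .$$
Theorem 1 shows that either all positive $u_j$ are $O(1)$, or all negative $u_j$ are $O(1)$ in absolute value. If $\sum_ju_j=0$, it follows that all $|u_j|$ are $O(1)$.

Thus each value of $\sum_jc_j/\rho_j$ is shared by $O(1)$ remaining boxes. These values differ by integers, and by (15) they lie in an interval of length $O(\sqrt{n/\tau})$. So at most $K_2\sqrt{n/\tau}$ boxes remain, for a suitable $K_2$.

*The last level finds $B^*$.* There $\tau\le\tau_R$, and (17) gives $|B(c_{Q^*})\triangle B^*|\lesssim\varepsilon$. The hidden constant does not depend on $\varepsilon$. For small $\varepsilon$ we therefore have $B(c_{Q^*})=B^*$. □

### 6.2. Maintaining the bipartitions

We represent a bipartition by $d$ balanced binary trees. The leaves of the $j$-th tree are the points of $X$, sorted by their $j$-th coordinate. Each node stores the sums of $x_j^q$ over its subtree for $q=0,\dots,p$, separately for the two clusters. These are the bipartition trees of [10], with power sums added to the counters.

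Moving a point between the clusters changes one path in each tree. By copying these paths [5], we obtain the new version in $O(\log n)$ time and space while the old one remains available.

The power sums of either cluster on either side of a threshold are found in $O(\log n)$ time. Since $p$ is an integer, the same time suffices to evaluate $f(B,c)$, an energy, or a partial derivative of the cost of one cluster.

**Theorem 4.** *For fixed $d$ and fixed integer $p\ge2$, Algorithm 1 works in $O(n^{d+1}\log^{d+2}n)$ time and $O(n\log^2n)$ space on a real RAM with arithmetic operations and comparisons.*

*Proof.* There are $O(n^d\log^dn)$ triples $(R,w,D)$, each with $O(\log n)$ levels. With each box $Q$ we store the list $U(Q)$ and the trees for $B(c_Q)$. The first level has $O(1)$ boxes and is built directly in $O(n\log n)$ time.

At a later level there are $O(\sqrt{n/\tau})$ boxes, because of line 10 and because a box has at most $2^d$ children. The list and the trees of a child are obtained by scanning the list of its parent. By (T1), this and the three tests take $O((\sqrt{n\tau}+1)\log n)$ time. The square roots in the tests are avoided by squaring. As $\tau>\varepsilon^2/(4n)$, each level takes $O(n\log n)$ time and space.

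It remains to implement line 13, which is executed $O(n)$ times per triple. For each non-empty cluster and each axis, a binary search on the sign of the derivative locates the centroid between two consecutive input coordinates in $O(\log^2n)$ time. On that interval the cost is a polynomial of degree at most $p$, whose coefficients are supplied by the trees.

So the value of a solution is its price plus at most $2d$ minima of known polynomials over known intervals. A comparison of two such values is expressed by a first-order formula over the reals whose size depends only on $p$ and $d$. By Tarski's theorem on quantifier elimination (see [3]), it is equivalent to a fixed Boolean combination of polynomial inequalities in these data. It is therefore decided in $O(1)$ operations.

We record the best solution by its offset, its box center and these data, and list its points only at the end. Each triple thus takes $O(n\log^2n)$ time and space, and the space is reused. □

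## 7. Solving the problem under Manhattan norm

Our proof of the Chain Property uses $p\ge2$, but the monotonicity of $s_x$ holds for $p=1$ too. It is sufficient when the offset can be guessed exactly. In this section $d$ may be part of the input, and the hidden constants are absolute.

**Theorem 5.** *For $p=1$ and $X\subseteq\{0,\dots,\Delta\}^d$, the 2-Clustering problem can be solved in $O((2\Delta+1)^d(dn)^3)$ arithmetic operations.*

*Proof.* Every non-empty cluster has a centroid whose coordinates are medians chosen among the input coordinates. So it suffices to minimize $f(B,c)$ for each $w\in\{-\Delta,\dots,\Delta\}^d$, with each $c_j$ ranging over the $j$-th coordinates of the input.

Reflect the axes so that $w\ge0$, and let $v_{j0}<\dots<v_{jm_j}$ be these coordinates. Introduce the binary variables $z_x=[x\in B]$ and $u_{ji}=[c_j<v_{ji}]$ for $1\le i\le m_j$. The variables $u_{ji}$ encode a value of $c_j$ exactly when they are non-decreasing in $i$, and every function of $c_j$ is affine in them.

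By (3), $f$ is then a quadratic polynomial whose only products are the $z_xu_{ji}$. The coefficient of such a product is
$$\varphi_j(x_j-v_{ji})-\varphi_j(x_j-v_{j,i-1})\le0 .$$
The order constraints are enforced by adding large multiples of $u_{ji}(1-u_{j,i+1})$, whose products also have negative coefficients.

Minimizing a quadratic polynomial in binary variables with non-positive product coefficients is a minimum cut problem, with one node per variable and two terminals [11]. Here there are $O(dn)$ nodes, so $O((dn)^3)$ operations suffice for each offset. □

For comparison, trying both centers involves up to $\min\{n,\Delta+1\}^{2d}$ pairs.

## 8. Conclusions

For $p>2$, the number of separable bipartitions greatly overestimates the complexity of 2-clustering. There may be $\Omega(n^{2d})$ of them, but only $O(n^{d+1})$ can be optimal, and for integer $p$ an optimal one is found within a polylogarithmic factor of the latter bound.

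Three questions remain open here. The first is whether the exponent $d+1$ can be lowered to $d$ for $p\ge3$. The second is whether $n^{d+O(1)}$ time is possible under the Manhattan norm for unrestricted coordinates, where each coordinate of the offset may have $\Theta(n^2)$ candidate values. The third concerns a prescribed size $k$. Varying $\gamma$ yields the sizes $k\le n/2$ at the vertices of the lower convex envelope of the optimal weight as a function of $k$. Other sizes seem to need a new argument, since the union and the intersection of two clusters of size $k$ need not have size $k$.
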